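\documentclass[12pt,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\bbD}{{\mathbb D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}

\begin{document}
\title{How many moments determine the flow?\\ Schr\"odinger bridges on grids and in Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\bf Abstract.} We ask how many moments (linear statistics) of the initial and final marginals are needed to determine an entropy-regularized optimal flow. The prior is the random walk on the grid $\bbZ^d$ or Brownian motion, with $d\ge2$. The marginals are arbitrary distributions on a cube, and the noise level $\eps$ is small. The moments are fixed in advance, and flows are compared in total variation away from the two end times. In the plane, the number needed is of exact order $\eps^{-4/3}$. For $d\ge3$, it is $\eps^{-(d-1)}$ up to a power of $\log(1/\eps)$. Above this threshold, suitable moments make the most likely flow close to the one given by full information. Below it, however the moments are chosen, two almost mutually singular flows share the same data. For a planar square of $n$ nodes and a horizon equal to a large fixed multiple of its side, the threshold is $n^{2/3}$, whereas node counts and polynomial moments require order $n$ numbers. The same exponents govern the unregularized quadratic transport cost.
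\end{abstract}
\maketitle

\section{Introduction}

Entropy-regularized transport over a network, also known as the discrete Schr\"odinger bridge, selects a flow from a prior on paths and two prescribed marginals \cite{PT,CGPT,CGP}. In practice the marginals are seldom known in full. Pathan and Pavon \cite{PP} considered the cases where they are known on a subset of the nodes, or through a few moments, and characterized the {\em most likely} flow. That flow need not resemble the one which full knowledge would give. It is therefore natural to ask: {\em How many moments make the most likely flow the right one, and which moments should they be?}

We answer this question for the walk on the $d$-dimensional grid and for Brownian motion, when $d\ge2$. Scale space so that the marginals live on $[-1,1]^d$, and let $\eps\ll1$ be the order of the variance of the prior over the whole horizon. A moment is the integral of any function chosen in advance. We require the law of the path on a fixed interior time interval to be determined to a fixed accuracy in total variation, whatever the marginals are.

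One might expect the answer $\eps^{-d/2}$. Indeed, Brownian motion forgets details finer than $\sqrt\eps$, so the masses of cells of that size suffice when only one marginal is imposed. With two marginals this guess is wrong. Put
\begin{equation}\label{kappa}
(\kappa,\sigma)=\left\{\begin{array}{ll}(4/3,\,0),& d=2,\\ (2,\,4),& d=3,\\ (d-1,\,1),& d\ge4.\end{array}\right.
\end{equation}
We show that order $\eps^{-\kappa}\log^\sigma(1/\eps)$ moments suffice (Theorem \ref{upper}). We also show that order $\eps^{-\kappa}$ are necessary, for every choice of moments and every method of reconstruction, even if the final marginal is known completely (Theorem \ref{lower}). The most likely flow thus needs as few data as any method, up to a constant factor in the plane and up to logarithms in higher dimension. The familiar kinds of data, however, are far from optimal: counts at nodes or in zones, and polynomial moments, require order $\eps^{-d}$ numbers (Theorem \ref{classical}). The efficient moments are random combinations of hat functions at many scales.

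Partial information on marginals is also studied in \cite{Elv,Mas1,Mas2}, with emphasis on formulations and algorithms. The effect of adding fully observed time points is quantified in \cite{YKS}. The closest work is \cite{Alf}, on unregularized transport with moment constraints. There, rates are obtained for particular test functions: piecewise constant ones, which give a cost error $O(k^{-1/d})$ with $k$ cells, and piecewise affine ones on the line for regular marginals. For the quadratic cost we find the best worst-case rate over {\em all} test functions. It is $k^{-3/4}$ in the plane, and $k^{-1/(d-1)}$ up to logarithms for $d\ge3$ (Theorem \ref{cost}).

Several of our tools come from elsewhere. The entropy identity in Lemma \ref{stab} is of a kind familiar from the stability theory of entropic transport \cite{EN,DNP}, where marginals are compared in Wasserstein distance. Lemma \ref{width} follows Kashin's multiscale method for widths \cite{Kas}; widths of convex functions in $L^1$ were found in \cite{KM}. Lemma \ref{dim} combines a spectral bound on rank, in the spirit of \cite{For}, with the smoothing effect behind the discrepancy of half-spaces \cite{Ale}. The $L^2$ widths of ridge functions in \cite{SX} already contain the planar exponent in the lower bound for the {\em cost}. The main new construction is the chain of sources and sinks in Lemma \ref{chain}. It turns a small uncertainty about the mass on one side of a surface into a rerouting of almost all the traffic.

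Section \ref{back} fixes the setting. Sections \ref{suff} and \ref{nec} contain the upper and the lower bound. Section \ref{counts} treats counts and polynomial moments, and Section \ref{zero} the unregularized cost. Standard facts on the grid walk are verified in Appendix \ref{app}.

\section{Background on bridges with moment information}\label{back}

Fix $d\ge2$ and $\theta\in(0,1/2)$. The constants $C$, and those implied by $O(\cdot)$ and $\lesssim$, depend only on $d$ and $\theta$. Any further dependence is shown by a subscript. The noise level $\eps$ is always sufficiently small. We write $\mu(f)=\int f\,d\mu$.

\subsection{The two priors}

{\em The grid.} Join neighbouring points of $\bbZ^d$ and add a loop at each node. The prior takes $N$ steps, choosing uniformly among the $2d+1$ available edges. On a large torus, this is both the Ruelle-Bowen walk and the Boltzmann prior with unit lengths used in \cite{PP}. The marginals live on the $n=(2L+1)^d$ nodes of $\{-L,\ldots,L\}^d$, although paths may leave this box. We assume that $\theta N$ is an integer and that $\theta N\ge6dL$. Divide space by $L$ and time by $N$, and set
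\[
\eps=N/L^2,\qquad \cX=[-1,1]^d\cap L^{-1}\bbZ^d,\qquad \cY=[-2,2]^d\cap L^{-1}\bbZ^d .
\]
Times are then multiples of $1/N$. When $N/L$ stays bounded, $\eps$ is of order $n^{-1/d}$.

{\em Brownian motion.} The prior has covariance $\eps tI$ at time $t\in[0,1]$, given its starting point. We set $\cX=[-1,1]^d$ and $\cY=[-2,2]^d$.

In both cases, the points of $\cX$ are called {\em nodes}. Let $p_t(x,y)$ be the transition probability or density, and $P_{x,y}$ the prior pinned at $X_0=x$ and $X_1=y$. Both priors are Markov, and the time reversal of $P_{x,y}$ is $P_{y,x}$. We also use the following properties, see Appendix \ref{app}.
\begin{itemize}
\item[(P1)] For $t\in\{\theta,1\}$, there are a number $Z_t$ and a smooth function $c_t$ on $[-3,3]^d$ such that
\[
\log p_t(x,y)=Z_t-c_t(y-x)/\eps+O(\eps),\qquad x\in\cX,\ y\in\cY .
\]
The function $c_t$ and its derivatives of each order are bounded in terms of that order, $d$ and $\theta$. The function $c:=c_1$ satisfies $\nabla^2c(0)=aI$ with $1\le a\le C$.
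\item[(P2)] Every point of $[-1,1]^d$ is within distance $\eps$ of a node.
\item[(P3)] Under $P_{x,y}$, the mean of $|X_t-(1-t)x-ty|^2$ is at most $d\eps$.
\end{itemize}

\subsection{Bridges and most likely flows}

For probability measures $\mu,\nu$ on $\cX$, there is exactly one coupling of the form
\begin{equation}\label{product}
q(dx,dy)=p_1(x,y)\,\alpha(dx)\,\beta(dy),
\end{equation}
with $\alpha,\beta$ finite positive measures \cite{Beu,Jam}. The {\em Schr\"odinger bridge} is the law on paths $Q^{\mu,\nu}=\int P_{x,y}\,q(dx,dy)$.

Let $V$ be a finite-dimensional linear space of bounded Borel functions on $\cX$. Its dimension is the number of moments. We write $\mu\sim\mu'$ if $\mu(f)=\mu'(f)$ for all $f\in V$.

Let $P$ be the prior, with an initial law of full support. Given the moments of $\mu$ and $\nu$, the {\em most likely flow} $Q^*$ minimizes the relative entropy $\bbD(Q\|P)$ among the laws whose end marginals live on $\cX$ and have these moments. It exists as soon as one such law has finite entropy \cite{Csi}, which is automatic on the grid. In particular, $Q^*$ minimizes the entropy given its own marginals. Hence
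\begin{equation}\label{ml}
Q^*=Q^{\mu',\nu'}\quad\mbox{for some }\mu'\sim\mu,\ \nu'\sim\nu .
\end{equation}

The end marginals themselves cannot be recovered in total variation. If $\dim V<|\cX|-1$, some nonzero signed measure annihilates $V$ and the constants, and its two parts give mutually singular marginals with equal moments. We therefore look at the interior of the time interval. Let
\[
\|Q-Q'\|_\theta=\sup_E|Q(E)-Q'(E)|,
\]
where $E$ ranges over the events that depend only on $(X_t)_{\theta\le t\le1-\theta}$.

\begin{problem}{\em Given $\gamma\in(0,1)$, find the least dimension of a space $V$ whose {\em ambiguity}
\[
\cA(V)=\sup\left\{\|Q^{\mu,\nu}-Q^{\mu',\nu'}\|_\theta\ :\ \mu\sim\mu',\ \nu\sim\nu'\right\}
\]
is at most $\gamma$.}
\end{problem}

\section{Moments that determine the flow}\label{suff}

\subsection{From potentials to flows}

Call a {\em potential} any function on $\cX$ of the form
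\[
\psi(x)=\log\int p_t(x,y)\,m(dy),\qquad t\in\{\theta,1\},
\]
where $m$ is a nonzero finite positive measure on $\cY$.

\begin{lemma}\label{stab}
Suppose that $|\mu(\psi)-\mu'(\psi)|\le w$ for every potential $\psi$. Then, for every $\nu$,
\[
\|Q^{\mu,\nu}-Q^{\mu',\nu}\|_\theta\le3\sqrt w+2d\eps .
\]
\end{lemma}
{\bf Proof} With $\beta$ as in (\ref{product}), put
\[
\varphi(x)=\int p_1(x,y)\beta(dy),\qquad q_x(dy)=\frac{p_1(x,y)\beta(dy)}{\varphi(x)},\qquad Q_x=\int P_{x,y}\,q_x(dy).
\]
These are defined for all $x\in\cX$, and $Q^{\mu,\nu}=\int Q_x\,\mu(dx)$. Primes denote the same objects for $Q^{\mu',\nu}$.

Both $\beta$ and $\beta'$ have densities with respect to $\nu$ that are bounded above and away from zero. Thus $b=\log(d\beta/d\beta')$ is bounded. Since the two bridges have final marginal $\nu$,
\begin{eqnarray*}
\int\bbD(q_x\|q'_x)\,\mu(dx)&=&\nu(b)-\mu(\log\varphi-\log\varphi'),\\
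\int\bbD(q'_x\|q_x)\,\mu'(dx)&=&-\nu(b)+\mu'(\log\varphi-\log\varphi').
\end{eqnarray*}
The sum is at most $2w$, because $\log\varphi$ and $\log\varphi'$ are potentials. The inequalities of Pinsker and Jensen now give, for every event $E$,
\begin{equation}\label{first}
\int|Q_x(E)-Q'_x(E)|\,\mu'(dx)\le\sqrt w .
\end{equation}

It remains to integrate $Q_x(E)$ against $\mu-\mu'$, when $E$ depends only on times $t\ge\theta$. Let $G=\{X_\theta\in\cY\}$ and $g(x)=Q_x(E\mid G)$. By (P3) and Chebyshev's inequality,
\[
|g(x)-Q_x(E)|\le Q_x(G^c)\le d\eps .
\]
By the Markov property at time $\theta$, there are finite measures $m_0\neq0$ and $m_1$ on $\cY$, independent of $x$, such that
\[
\varphi(x)Q_x(G)=\int p_\theta(x,z)m_0(dz),\qquad \varphi(x)Q_x(E\cap G)=\int p_\theta(x,z)m_1(dz).
\]
For $r>0$, the function $\log(1+rg)$ is therefore the difference of the potentials of $m_0+rm_1$ and of $m_0$. Since $0\le rg-\log(1+rg)\le r^2/2$, we obtain
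\[
|\mu(g)-\mu'(g)|\le\inf_{r>0}\left(\frac{2w}{r}+\frac r2\right)=2\sqrt w .
\]
Together with (\ref{first}), this proves the claim. {\bf Q.E.D.}

\subsection{Uniform approximation of convex functions}

We use the theorem of Kashin, Garnaev and Gluskin \cite{Kas,GG}: for $1\le k\le m$, there is a subspace $F\subseteq\bbR^m$ of dimension at most $k$ such that
\begin{equation}\label{KGG}
\min_{f\in F}|v-f|_\infty\le C\sqrt{\frac{\log(em/k)}{k}}\;|v|_2\qquad\mbox{for all }v\in\bbR^m .
\end{equation}
Such subspaces are obtained by random choice.

\begin{lemma}\label{width}
For $0<\eta<1/2$, there is a space $V$ of continuous functions on $[-1,1]^d$, with $\dim V\lesssim\eta^{-\kappa}\log^\sigma(1/\eta)$, such that every convex $1$-Lipschitz function on $[-1,1]^d$ is within uniform distance $C\eta$ of $V$.
\end{lemma}
{\bf Proof} Let $u$ be convex and $1$-Lipschitz. Let $I_j$ be multilinear interpolation on the mesh $G_j=2^{-j}\bbZ^d\cap[-1,1]^d$, which has $m_j\lesssim2^{jd}$ points. Then $\|u-I_ju\|_\infty\lesssim2^{-j}$. For $j\ge1$, the function $I_ju-I_{j-1}u$ is the interpolant on $G_j$ of the vector
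\[
v_j=(u-I_{j-1}u)|_{G_j},\qquad |v_j|_\infty\lesssim2^{-j}.
\]

We next bound $|v_j|_1$. On $G_j$ we have $I_{j-1}=A_1\cdots A_d$. Here $A_i$ replaces the value at each point $z$ with $2^jz_i$ odd by the mean of the values at $z\pm2^{-j}e_i$. Each $A_i$ has norm at most $2$ on $\ell_1(G_j)$, and
\[
1-A_1\cdots A_d=\sum_{i=1}^dA_1\cdots A_{i-1}(1-A_i).
\]
The nonzero entries of $(1-A_i)u$ are $-1/2$ times second differences of $u$ in the direction $e_i$. By convexity these differences are nonnegative, and along a line their sum telescopes to at most $2\cdot2^{-j}$. There are $O(2^{j(d-1)})$ lines. Hence $|v_j|_1\lesssim2^{j(d-2)}$, and
\[
|v_j|_2^2\le|v_j|_1|v_j|_\infty\lesssim2^{j(d-3)} .
\]

Let $J=\lceil\log_2(1/\eta)\rceil$. We let $V$ be spanned by the range of $I_{j_0}$ and, for $j_0<j\le J$, by the interpolants of a subspace as in (\ref{KGG}) with $m=m_j$ and $k=k_j$. If $k_j\ge m_j$, we take all of $\bbR^{m_j}$. Interpolation does not increase the uniform norm. So the distance from $u$ to $V$ is at most $C\eta+\sum_j r_j$, where $r_j=0$ if $k_j\ge m_j$, and otherwise
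\[
r_j^2\lesssim2^{j(d-3)}\,\frac{\log(em_j/k_j)}{k_j}.
\]

For $d=2$, take $j_0=\lceil2J/3\rceil$ and $k_{j_0+i}=\lceil4^{j_0}2^{-i/2}\rceil$. Then $\dim V\lesssim\eta^{-4/3}$ and
$r_{j_0+i}^2\lesssim8^{-j_0}(1+i)2^{-i/2}\le\eta^2(1+i)2^{-i/2}$.

For $d=3$, take $j_0=0$ and $k_j=\lceil J^3\eta^{-2}\rceil$. Then $\dim V\lesssim J^4\eta^{-2}$ and $r_j\lesssim\eta/J$.

For $d\ge4$, take $j_0=0$ and $k_{J-i}=\lceil J\eta^{1-d}2^{-i/2}\rceil$. Then $\dim V\lesssim J\eta^{1-d}$ and $r_{J-i}^2\lesssim\eta^22^{-i/2}$.

In each case, $\sum_jr_j\lesssim\eta$. {\bf Q.E.D.}

\begin{thm}\label{upper}
Let $d\ge2$ and $\gamma\in(0,1)$. For either prior of Section \ref{back} and $\eps\le\eps_\gamma$, there is a space $V$ with
\[
\dim V\le C_\gamma\,\eps^{-\kappa}\log^\sigma(1/\eps)\qquad\mbox{and}\qquad\cA(V)\le\gamma .
\]
In particular, for all $\mu,\nu$, the most likely flow satisfies $\|Q^*-Q^{\mu,\nu}\|_\theta\le\gamma$ whenever it exists.
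\end{thm}
{\bf Proof} By (P1), there is a constant $C_0$ such that the functions $x\mapsto C_0|x|^2-c_t(y-x)$, $y\in\cY$, are convex and $C$-Lipschitz on $[-1,1]^d$. Both properties pass to
\[
u(x)=\eps\log\int\exp\left[\frac{C_0|x|^2-c_t(y-x)}{\eps}\right]m(dy).
\]
The potential of $m$ equals $Z_t+(u-C_0|x|^2)/\eps+O(\eps)$. Take $V$ from Lemma \ref{width}, restricted to $\cX$. If $\mu\sim\mu'$, then Lemma \ref{stab} applies with $w\lesssim\eta/\eps+\eps$. By time reversal, the same bound holds when the final marginal is changed. Changing one marginal at a time gives
\[
\cA(V)\le6\sqrt w+4d\eps\lesssim\sqrt{\eta/\eps}+\sqrt\eps .
\]
Choose $\eta$ to be a small multiple of $\gamma^2\eps$. The last assertion follows from (\ref{ml}). {\bf Q.E.D.}

\section{A lower bound for all choices of moments}\label{nec}

\begin{defn}{\em The space $V$ is {\em $\gamma$-blind} if there are finitely supported marginals $\mu^-\sim\mu^+$ and $\nu$ such that, at every time $t\in[\theta,1-\theta]$, the laws of $X_t$ under $Q^{\mu^-,\nu}$ and $Q^{\mu^+,\nu}$ are at total variation distance at least $1-\gamma$.}
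\end{defn}

For such a space $\cA(V)\ge1-\gamma$, and every reconstruction from the data errs by at least $(1-\gamma)/2$ on one of the two flows. We show that a space which is not blind must approximate many step functions, and then that this forces its dimension to be large.

\subsection{Separating spaces}

Fix a small $\zeta>0$, depending only on $d$. The constants in $O(\zeta)$ below also depend only on $d$. By (P1), we can then fix $\rho\in(0,1/10)$ such that $\|\nabla^2c(v)-aI\|\le\zeta$ for $|v|\le10\rho$. For four points in the ball of radius $5\rho$ about the origin, two integrations give
\begin{equation}\label{cross}
[c(y-x)-c(y'-x)]-[c(y-x')-c(y'-x')]=\langle x-x',H(y'-y)\rangle,
\end{equation}
where $H$ is an average of Hessians of $c$, so that $H=a(I+O(\zeta))$.

Let $U$ be the closed ball with centre $4\rho e_2$ and radius $\zeta\rho$. Let $\Omega=\{\omega\perp e_1:|\omega|\le\zeta\rho\}$, and put
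\[
\ell_\omega(x)=c(-\rho e_1-x)-c(\rho e_1+\omega-x),\qquad\omega\in\Omega .
\]
For Brownian motion, the level sets of $\ell_\omega$ are hyperplanes. We write $V+\bbR$ for $V$ with the constants added.

\begin{defn}{\em The space $V$ is {\em $(\delta,\tau)$-separating} if, for every $\omega\in\Omega$ and $s\in\bbR$, there is $f\in V+\bbR$ such that, at all nodes $x\in U$,
\[
-\delta\le f(x)\le1+\delta,\qquad
f(x)\ge1-\delta\ \mbox{ if }\ell_\omega(x)\ge s+\tau,\qquad
f(x)\le\delta\ \mbox{ if }\ell_\omega(x)\le s-\tau .
\]}
\end{defn}

When $s\notin\ell_\omega(U)$, one of the constants $0$ and $1$ has these properties.

\begin{lemma}\label{dual}
Let $g^-,g^+$ be real functions on a set $S\subseteq\cX$. Suppose that $m^-(g^-)-m^+(g^+)\le\delta$ for all finitely supported probability measures $m^-\sim m^+$ on $S$. Then some $f\in V+\bbR$ satisfies $g^--\delta/2\le f\le g^++\delta/2$ on $S$.
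\end{lemma}
{\bf Proof} For finite $S$, linear programming duality gives
\[
\min_{f\in V}\left[\max_S(g^--f)+\max_S(f-g^+)\right]=\max_{m^-\sim m^+}\left[m^-(g^-)-m^+(g^+)\right].
\]
Add a constant to the minimizer to make the two maxima on the left equal. For general $S$, consider the finite subsets on which restriction from $(V+\bbR)|_S$ is injective. Their solution sets are compact and have the finite intersection property. {\bf Q.E.D.}

\subsection{A chain of sources and sinks}

The idea is as follows. Mass in $U$ is shared between two sinks, according to the side of a level set of $\ell_\omega$ on which it lies. We join these sinks by a chain of $M$ sources, each nearly indifferent between two consecutive sinks. An imbalance $\delta$ in $U$ is then compensated along the whole chain, and a mass $M\delta$ is rerouted.

\begin{lemma}\label{chain}
For every $\gamma\in(0,1)$ there is $K=K_\gamma\ge1$ with the following property. Let $M\ge2$ be an even integer with $2KM^2\eps\le\rho^2$. If $V$ is not $\gamma$-blind, then it is $(\delta,\tau)$-separating with
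\[
\delta=K/M,\qquad\tau=2KM\eps .
\]
\end{lemma}
{\bf Proof} We take $K$ large. No implied constant below depends on $K$ or $M$. Fix $\omega\in\Omega$ and $s\in\ell_\omega(U)$.

{\em Step 1: the geometry.} Let the sinks $y_0,\ldots,y_M$ go from $-\rho e_1$ to $-\rho e_2$ in $M/2$ equal steps, and from there to $\rho e_1+\omega$ in $M/2$ equal steps. Let the sources be
\[
x_i=\rho\,(\xi+i/M)\,e_1,\qquad1\le i\le M,
\]
with $\xi\in[-2,1]$ to be chosen. Define $S_j(x)=b_j-c(y_j-x)$, where $b_0=0$ and the other $b_j$ are determined by $S_j(x_j)=S_{j-1}(x_j)$. By (\ref{cross}),
\[
D_j(x):=S_j(x)-S_{j-1}(x)=\langle x-x_j,H(y_j-y_{j-1})\rangle .
\]
Set $h=2a\rho^2/M$, and note that $h\ge4KM\eps$. We obtain
\begin{eqnarray}
D_j(x_i)&=&h\,\frac{i-j}{M}\,(1+O(\zeta)),\label{Dsource}\\
D_j(x)&=&h\left(\mp4-\xi-j/M+O(\zeta)\right),\qquad x\in U,\label{DU}
\end{eqnarray}
with the upper sign for $j\le M/2$ and the lower sign for $j>M/2$. Summing (\ref{DU}) over $j$ gives
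\[
\ell_\omega(x)+b_M=S_M(x)-S_0(x)=Mh\left(-\xi-\frac{M+1}{2M}+O(\zeta)\right),\qquad x\in U .
\]
This is positive on $U$ for $\xi=-2$ and negative on $U$ for $\xi=1$. As $b_M$ is continuous in $\xi$, we can choose $\xi$ so that $b_M=-s$.

{\em Step 2: two routing rules.} By (P2), choose nodes $\bar x_i,\bar y_j$ within $\eps$ of $x_i,y_j$. The $\bar y_j$ are distinct. For a node $x$, define two probability vectors on $\{0,\ldots,M\}$ by
\[
q^\pm_x(j)\ \propto\ p_1(x,\bar y_j)\exp(b_j/\eps\pm Kj).
\]
Draw $x$ from any initial law and send it to $\bar y_j$ with probability $q_x^\pm(j)$. The resulting coupling has the form (\ref{product}), so it defines the bridge between its own marginals. By (P1), if a node $\bar x$ is within $\eps$ of a point $x$ of the cube, then
\[
q^\pm_{\bar x}(j)\ \propto\ \exp\left(T^\pm_j(x)+O(1)\right),\qquad T_j^\pm(x)=S_j(x)/\eps\pm Kj .
\]

Consider first the sources. By (\ref{Dsource}), $D_j(x_i)/\eps$ is at least $2K$ for $j<i$, zero for $j=i$, and at most $-2K$ for $j>i$. So $T^+_j(x_i)$ peaks at $j=i$, and $T^-_j(x_i)$ peaks at $j=i-1$. Both fall by at least $K$ with each step away from the peak. Hence
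\begin{equation}\label{peak}
q^+_{\bar x_i}(j)\lesssim e^{-K|j-i|},\qquad q^-_{\bar x_i}(j)\lesssim e^{-K|j-i+1|}.
\end{equation}
Write $q(\ge j)=\sum_{l\ge j}q(l)$, and define the $M\times M$ matrix
\[
B_{ji}=q^+_{\bar x_i}(\ge j)-q^-_{\bar x_i}(\ge j),\qquad1\le i,j\le M .
\]
By (\ref{peak}), the $(j,i)$ entry of $B-I$ is $O(e^{-K\max(1,|i-j|)})$. Therefore
\begin{equation}\label{B}
\|B-I\|_{\ell_\infty\to\ell_\infty}\lesssim e^{-K}.
\end{equation}

Now let $x\in U$ be a node. By (\ref{DU}), $D_j(x)\le-h$ for $j\le M/2$ and $D_j(x)\ge h$ for $j>M/2$. So $T_j^\pm(x)$ falls by at least $3KM$ per step along the first half of the chain, and rises by at least as much along the second half. The sinks $1,\ldots,M-1$ thus receive total probability $O(e^{-KM})$. With $g^\pm(x)=q^\pm_x(M)$, we get
\begin{equation}\label{tails}
q_x^\pm(\ge j)=g^\pm(x)+O(e^{-KM}),\qquad1\le j\le M .
\end{equation}
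Moreover, $T^\pm_M-T^\pm_0=(\ell_\omega-s)/\eps\pm KM$. Consequently,
\begin{equation}\label{steps}
g^-(x)\ge1-Ce^{-KM}\ \mbox{ if }\ell_\omega(x)\ge s+\tau,\qquad g^+(x)\le Ce^{-KM}\ \mbox{ if }\ell_\omega(x)\le s-\tau .
\end{equation}

{\em Step 3: matching the final marginals.} Suppose that there are finitely supported probability measures $m^-\sim m^+$ on the nodes of $U$ with
\begin{equation}\label{gap}
\Lambda:=m^-(g^-)-m^+(g^+)>K/M .
\end{equation}
By (\ref{B}), we can solve for $v\in\bbR^M$ the system
\begin{equation}\label{system}
\sum_iB_{ji}v_i=\int q_x^-(\ge j)\,m^-(dx)-\int q^+_x(\ge j)\,m^+(dx),\qquad1\le j\le M .
\end{equation}
By (\ref{tails}) and $Me^{-KM}\le e^{-K}$, each right-hand side equals $\Lambda(1+O(e^{-K}))$. By (\ref{B}), so does each $v_i$. For large $K$, all the $v_i$ are therefore positive, and $\sum_iv_i\ge K/2$. Put
\[
\mu^\pm=\frac{m^\pm+\sum_iv_i\delta_{\bar x_i}}{1+\sum_iv_i},
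\]
where $\delta_x$ is the unit mass at $x$. Then $\mu^-\sim\mu^+$. System (\ref{system}) says exactly that $\mu^-$ routed by $q^-$ and $\mu^+$ routed by $q^+$ have the same final marginal $\nu$.

{\em Step 4: the two flows differ.} The sources carry all but $2/K$ of the mass. By (\ref{peak}), with probability $1-O(1/K)$ the pair $(X_0,X_1)$ has the form $(\bar x_i,\bar y_i)$ under $Q^{\mu^+,\nu}$, and the form $(\bar x_i,\bar y_{i-1})$ under $Q^{\mu^-,\nu}$. For $t\in[\theta,1-\theta]$, let
\[
z_i^-=(1-t)x_i+ty_{i-1},\qquad z_i^+=(1-t)x_i+ty_i .
\]
The first coordinates of $z_1^-,z_1^+,z_2^-,z_2^+,\ldots$ increase by at least $\theta\rho/M$ at each step. The balls of radius $\theta\rho/(3M)$ about these points are thus disjoint. By (P3) and Chebyshev's inequality, a path with one of the above pairs of endpoints misses its ball at time $t$ with probability $O(\eps M^2)=O(1/K)$. The two laws of $X_t$ are therefore at distance at least $1-C/K$, which exceeds $1-\gamma$ for large $K$.

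Since $V$ is not $\gamma$-blind, (\ref{gap}) cannot occur. Lemma \ref{dual} then gives $f\in V+\bbR$ with $g^--\delta/2\le f\le g^++\delta/2$ on the nodes of $U$. For large $K$ we have $Ce^{-KM}\le\delta/2$, and (\ref{steps}) shows that $f$ has the required properties. {\bf Q.E.D.}

\subsection{The dimension of a separating space}

We use H\"ormander's estimate \cite{Hor}. Let $\chi$ be smooth with compact support in $\bbR^d\times\bbR^d$. Let $\Phi$ be real and smooth, with $\det\nabla_x\nabla_z\Phi\neq0$ on that support. Then, for $\lambda\ge1$, the operator with kernel $e^{i\lambda\Phi(x,z)}\chi(x,z)$ has $L^2$ norm at most a constant times $\lambda^{-d/2}$. The constant depends only on $\chi$, on a lower bound for the modulus of the determinant, and on bounds for finitely many derivatives of $\Phi$.

\begin{lemma}\label{dim}
There are $\delta_0\in(0,1/4)$ and $\tau_0>0$, depending only on $d$ and $\theta$, such that every $(\delta,\tau)$-separating space with $\delta\le\delta_0$ and $\eps\le\tau\le\tau_0$ satisfies
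\[
\dim V+1\gtrsim\frac{\tau^{1-d}}{\delta^2+\tau}.
\]
\end{lemma}
{\bf Proof} Let $k=\dim V+1$. Round each $x\in U$ to a finite set of nodes of $U$, each $\omega$ to a finite subset of $\Omega$, and each $s$ to $\eps\bbZ$. By (P2), this can be done measurably and with errors $O(\eps)$. Let $F(\omega,s;x)$ be the separating function of the rounded parameters, evaluated at the rounded point. We use the constants $0$ and $1$ for large $|s|$. Then $F$ is measurable, and all the functions $F(\omega,s;\cdot)$ lie in one subspace of $L^2(U)$ of dimension at most $k$. They satisfy the separation inequalities on all of $U$, with $\tau$ replaced by $C_1\tau$ for a constant $C_1$.

Put $\lambda=\delta_0/(C_1\tau)$, which is at least $1$ if $\tau_0$ is small. Define
\[
R(\omega,s;x)=F(\omega,s;x)-F(\omega,s+1/\lambda;x),\qquad r=\lambda(\ell_\omega(x)-s).
\]
We have $|R|\le2$ everywhere, and $R=0$ for $|s|\ge C$. Unless $r$ is within $\delta_0$ of $0$ or $1$, we also have $|R-{\bf 1}_{(0,1)}(r)|\le2\delta$. In particular,
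\begin{equation}\label{HS}
\|R\|^2_{L^2(\Omega\times\bbR\times U)}\lesssim\delta^2+1/\lambda .
\end{equation}

Fix nonzero smooth functions $\chi_0,\chi_1,\chi_2\ge0$, compactly supported in the interiors of $[1/2,1]$, $U$ and $\Omega$, respectively. Set
\[
\phi(r)=\int e^{iur}\chi_0(u)\,du,\qquad W(\omega,s;x)=\lambda\,\phi\big(\lambda(\ell_\omega(x)-s)\big)\chi_1(x)\chi_2(\omega).
\]
The function $\phi$ is bounded and integrable, and ${\rm Re}\int_0^1\phi=\int\chi_0(u)u^{-1}\sin u\,du>0$. For each $(x,\omega)$, changing variables from $s$ to $r$ gives
\[
\int WR\,ds=\chi_1(x)\chi_2(\omega)\left(\int_0^1\phi+O(\delta_0)\right).
\]
We now fix $\delta_0$ so small that
\begin{equation}\label{corr}
\left|\iiint WR\;ds\,d\omega\,dx\right|\gtrsim1 .
\end{equation}

Regard $W$ as the kernel of an operator from $L^2(U)$ to $L^2(\Omega\times\bbR)$. Then
\[
Wf(\omega,s)=\lambda\int e^{-i\lambda us}\,Tf(u,\omega)\,du,
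\]
where $T$ has kernel $e^{i\lambda u\ell_\omega(x)}\chi_0(u)\chi_1(x)\chi_2(\omega)$. The phase $\Phi=u\ell_\omega(x)$ satisfies
\[
\partial_u\nabla_x\Phi=2a\rho\,(e_1+O(\zeta)),\qquad\partial_{\omega_j}\nabla_x\Phi=ua\,(e_j+O(\zeta)),\quad2\le j\le d .
\]
Its mixed Hessian is thus uniformly nondegenerate, and its derivatives are bounded by (P1). H\"ormander's estimate gives $\|T\|\lesssim\lambda^{-d/2}$. By Plancherel's identity in $s$, we have $\|Wf\|^2=2\pi\lambda\|Tf\|^2$. Hence $\|W\|^2\lesssim\lambda^{1-d}$.

Finally, write $R=\sum_jR_j(\omega,s)f_j(x)$ with at most $k$ orthonormal functions $f_j$. The left side of (\ref{corr}) is at most
\[
\sum_j\|R_j\|\,\|Wf_j\|\le\sqrt k\,\|R\|\,\|W\| .
\]
With (\ref{HS}), this gives $1\lesssim k(\delta^2+1/\lambda)\lambda^{1-d}$. {\bf Q.E.D.}

\begin{thm}\label{lower}
Let $d\ge2$ and $\gamma\in(0,1)$. For either prior of Section \ref{back} and $\eps\le\eps_\gamma$, every space $V$ with $\dim V\le C_\gamma^{-1}\eps^{-\kappa}$ is $\gamma$-blind.
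\end{thm}
{\bf Proof} Suppose that $V$ is not $\gamma$-blind, and combine Lemmas \ref{chain} and \ref{dim}.

For $d\ge3$, let $M$ be the least even integer with $K/M\le\delta_0$. Then $\tau$ is of order $\eps$, and $\dim V+1\gtrsim_\gamma\eps^{1-d}$.

For $d=2$, let $M$ be the least even integer above $\eps^{-1/3}$. Then $M^2\eps\to0$ as $\eps\to0$, while $\delta^2$ and $\tau$ are both of order $\eps^{2/3}$. Hence $\dim V+1\gtrsim_\gamma\eps^{-4/3}$.

In both cases, the hypotheses of the two lemmas hold for small $\eps$. {\bf Q.E.D.}

Consider the grid with $N/L$ bounded and $n$ large. By Theorems \ref{upper} and \ref{lower}, the number of moments needed for any fixed ambiguity in $(0,1)$ is of exact order $n^{2/3}$ in the plane. For $d\ge3$, it is $n^{1-1/d}$ up to a factor $\log^\sigma n$.

\section{Node counts and polynomial moments}\label{counts}

We return to the two kinds of data in \cite{PP}. Knowing a marginal at $k$ nodes amounts to knowing the masses of a partition into $k+1$ zones: the $k$ singletons and the rest. The next result allows zones of any shape.

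\begin{thm}\label{classical}
Let $d\ge2$ and $\gamma\in(0,1)$. For either prior of Section \ref{back} and $\eps\le\eps_\gamma$, the following spaces are $\gamma$-blind:
\begin{itemize}
\item[(a)] the span of the indicators of a partition of $\cX$ into at most $C_\gamma^{-1}\eps^{-d}$ Borel sets;
\item[(b)] the polynomials of degree at most $C_\gamma^{-1}\eps^{-1}$.
\end{itemize}
\end{thm}
{\bf Proof} Suppose that $V$ is not $\gamma$-blind. By Lemma \ref{chain} with a fixed $M\ge4K$, it is $(1/4,\tau)$-separating for some $\tau\lesssim_\gamma\eps$.

(a) The functions in $V+\bbR$ are constant on zones. So two nodes $x,x'\in U$ of the same zone satisfy $|\ell_\omega(x)-\ell_\omega(x')|<2\tau$ for all $\omega\in\Omega$. Apply (\ref{cross}) to $\ell_0$, and to $\ell_\omega-\ell_0$ with $\omega=\zeta\rho e_j$, $j\ge2$. This gives $|\langle x-x',e_j+O(\zeta)\rangle|\lesssim\tau$ for $1\le j\le d$. Hence $|x-x'|\lesssim_\gamma\eps$. By (P2), the number of zones is $\gtrsim_\gamma\eps^{-d}$.

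(b) Let $D$ be the degree, and let $x^*$ be a node nearest to the centre of $U$. Take the separating polynomial $f$ for $\omega=0$ and $s=\ell_0(x^*)$. Restrict it to the chord of $U$ through $x^*$ in the direction $e_1$. Since $\partial_1\ell_0\ge\rho$ on $U$, it changes by at least $1/2$ between two nodes within $C_\gamma\eps$ of $x^*$.

For Brownian motion, $|f|\le2$ on the whole chord. Bernstein's inequality bounds its derivative near $x^*$ by $CD$. Thus $D\gtrsim_\gamma1/\eps$.

On the grid, $|f|\le2$ at the $m\gtrsim L\ge1/\eps$ equispaced nodes of the chord. If $D>m/2$, there is nothing more to prove. Otherwise we use a consequence of Rakhmanov's theorem \cite{Rak}: a polynomial of degree at most $m/2$, bounded by $1$ at $m$ equispaced points, is bounded by an absolute constant on the middle half of their range. Bernstein's inequality then applies as before. {\bf Q.E.D.}

There are order $\eps^{-d}$ monomials of the degrees in (b). On the grid with $N/L$ bounded, both kinds of data therefore require a fixed fraction of the $n$ numbers that describe a marginal completely.

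\section{The unregularized cost}\label{zero}

Let $\cX=[-1,1]^d$, and let ${\mathcal T}(\mu,\nu)$ be the least value of $\frac12\int|x-y|^2dq$ over the couplings $q$ of $\mu$ and $\nu$. The moment-constrained problem of \cite{Alf} replaces ${\mathcal T}(\mu,\nu)$ by the infimum of ${\mathcal T}(\mu',\nu')$ over $\mu'\sim\mu$ and $\nu'\sim\nu$. Its worst-case error is
\[
\cA_0(V)=\sup\left\{{\mathcal T}(\mu,\nu)-{\mathcal T}(\mu',\nu')\ :\ \mu\sim\mu',\ \nu\sim\nu'\right\}.
\]

\begin{thm}\label{cost}
Let $d\ge2$. For small $\eta>0$, the least dimension of a space $V$ with $\cA_0(V)\le\eta$ lies between $C^{-1}\eta^{-\kappa}$ and $C\eta^{-\kappa}\log^\sigma(1/\eta)$.
\end{thm}
{\bf Proof} By Kantorovich duality, ${\mathcal T}(\mu,\nu)$ is the supremum of $\mu(u)+\nu(b)$ over continuous $b$, where $u(x)=\min_y[\frac12|x-y|^2-b(y)]$. Each such $u$ is $\frac12|x|^2$ minus a convex $\sqrt d$-Lipschitz function. Changing one marginal at a time, we obtain the upper bound from Lemma \ref{width}.

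For the lower bound, suppose that $\cA_0(V)\le\eta$. We use the notation of Section \ref{nec} with $c(v)=\frac12|v|^2$. Let $y=-\rho e_1$, $y'=\rho e_1+\omega$ and
\[
u_s(x)=\min\{c(y-x),\,c(y'-x)+s\}=c(y-x)-(\ell_\omega(x)-s)_+ .
\]
Given $\mu\sim\mu'$, send each $x$ to whichever of $y,y'$ attains this minimum, and let $\nu$ be the image of $\mu'$. Then
\[
{\mathcal T}(\mu',\nu)\le\mu'(u_s)-s\,\nu(\{y'\}),\qquad{\mathcal T}(\mu,\nu)\ge\mu(u_s)-s\,\nu(\{y'\}).
\]
By symmetry, $|\mu(u_s)-\mu'(u_s)|\le\eta$. The ramp $g=(u_{s+\tau}-u_{s-\tau})/(2\tau)$ takes values in $[0,1]$. It equals $1$ where $\ell_\omega\ge s+\tau$ and $0$ where $\ell_\omega\le s-\tau$. It also satisfies $|\mu(g)-\mu'(g)|\le\eta/\tau$. By Lemma \ref{dual}, $V$ is $(\eta/\tau,\tau)$-separating.

Now apply Lemma \ref{dim} for the Brownian prior with $\eps=\tau$. Take $\tau=\eta^{2/3}$ if $d=2$, and $\tau=\eta/\delta_0$ if $d\ge3$. {\bf Q.E.D.}

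\section{Conclusion}

For the grid walk and Brownian motion, the most likely flow built on well chosen moments recovers the interior of the true bridge from far fewer data than counts or polynomial moments require. In the plane, the number needed is of exact order $\eps^{-4/3}$. For $d\ge3$ the exponent is $d-1$, and a logarithmic gap remains between our two bounds. The results concern worst-case marginals and moments fixed in advance. We have not treated the line, general graphs, or moments chosen in the light of earlier readings.

\appendix
\section{Properties of the priors}\label{app}

For Brownian motion, (P1) holds with $c_t(v)=|v|^2/(2t)$, and (P2) is trivial. The mean in (P3) equals $d\,t(1-t)\eps$.

On the grid, (P2) follows from $\sqrt d/(2L)\le N/L^2$. Under $P_{x,y}$, the $N$ steps are exchangeable and have a fixed sum. So they have equal means, and two distinct centred steps have nonpositive expected inner product. Each step has length at most $1/L$. The mean in (P3) is therefore at most $N/L^2=\eps$.

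For (P1), we recall the classical tilting argument, in unscaled units. Let ${\mathcal I}$ be the Cram\'er rate function of one step. It is smooth on $\{|v|_1<1\}$, and
\[
{\mathcal I}(0)=0,\qquad\nabla{\mathcal I}(0)=0,\qquad\nabla^2{\mathcal I}(0)=(d+\tfrac12)I .
\]
For $|v|_1\le1/2$, tilt the step law exponentially so that its mean is $v$. Its covariance is then $(\nabla^2{\mathcal I}(v))^{-1}$. Let $\Gamma_v$ be the characteristic function of the centred tilted step. The probability of a displacement $mv\in\bbZ^d$ in $m$ steps is
\[
e^{-m{\mathcal I}(v)}(2\pi)^{-d}\int_{[-\pi,\pi]^d}\Gamma_v(z)^m\,dz .
\]
All $2d+1$ tilted probabilities are bounded below, so $|\Gamma_v(z)|\le e^{-|z|^2/C}$ on the domain of integration. Expand $\log\Gamma_v$ at the origin with a fourth-order remainder. The first-order contribution of the cubic term is odd and integrates to zero. Uniformly in $v$, the probability is thus
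\[
e^{-m{\mathcal I}(v)}(2\pi m)^{-d/2}\sqrt{\det\nabla^2{\mathcal I}(v)}\;\big(1+O(1/m)\big).
\]
Take $m=tN$ with $t\in\{\theta,1\}$, so that $1/m\lesssim\eps$. We obtain the formula in (P1) with
\[
c_t(v)=t\,\frac{N^2}{L^2}\,{\mathcal I}\!\left(\frac{Lv}{tN}\right)-\frac\eps2\log\det\nabla^2{\mathcal I}\!\left(\frac{Lv}{tN}\right).
\]
For $v\in[-3,3]^d$, the argument of ${\mathcal I}$ has $\ell_1$ norm at most $1/2$, because $\theta N\ge6dL$. The bounds on $c_t$ and its derivatives follow from $L/(tN)\le1$ and the vanishing of ${\mathcal I}$ and $\nabla{\mathcal I}$ at the origin. By the symmetries of the cube, $\nabla^2c_1(0)=aI$, and $a=d+\frac12+O(\eps)$.

\end{document}
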